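# Near-Optimal Min-Sep Subsampling for Toeplitz BandMF at High Load

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much privacy amplification BandMF can obtain from samplers that keep an example's participations at least $b$ iterations apart. We consider non-negative banded Toeplitz strategy matrices, a constant expected batch size, fixed $\varepsilon$, $\delta\le 1/100$, and $k\ge16$ epochs of length $T\in[b,2b]$. We prove a lower bound on the noise that holds for every such sampler. We match it up to polylogarithmic factors with a single sampler, which uses heavy-tailed waiting times and does not depend on the matrix. Up to polylogarithmic factors, the $b$-min-sep subsampling of Dong and Ganesh can need $\sqrt k$ times the optimal noise variance, and never needs more. For a class of matrices that includes the banded square root, we also find a threshold with no logarithmic loss: when $T/b\to1$ and $k$ grows fast enough, full-batch noise is asymptotically attainable if and only if $k(T-b)/b\to\infty$.

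## 1 Introduction

BandMF trains a model privately by adding noise that is correlated through a matrix with $b$ bands. Its privacy analysis is tractable when each example's participations are at least $b$ iterations apart. Dong and Ganesh [DG26] enforce this by *$b$-min-sep subsampling*: an example rests for $b-1$ iterations after participating, and is then Poisson sampled until it participates again. We ask how much better another sampler obeying the same constraint can be.

We consider the high-load regime, where the constraint is most restrictive. If an example participates once per $T$ iterations on average, its mean wait beyond the forced gap is the *slack* $s=T-b$. These waits are all that can move its participations away from a periodic pattern, and a nearly periodic pattern is easy to search for. Over $k$ epochs with $s\ge1$, the geometric waits of $b$-min-sep subsampling add up to about $sk$. Only about $s\sqrt k$ of this total is unpredictable.

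In this work we let each example redraw its sampling probability after every participation. Most waits are then zero and a few are very long, so nearly the whole budget $sk$ becomes uncertainty. The likelihood ratio can still be computed by a dynamic program. For non-negative Toeplitz matrices, $T\le2b$ and fixed $\varepsilon$, we show that no min-sep sampler with the same constant expected batch size does better by more than a polylogarithmic factor.

## 2 Background

### 2.1 BandMF and Min-Sep Samplers

There are $n$ iterations, and $T$ is the ratio of dataset size to expected batch size. Throughout, $b\ge3$ is an integer and
$$b\le T\le 2b,\qquad s=T-b,\qquad k=n/T\ge16,\qquad \delta\le 1/100,\qquad \ell=\ln(1/\delta).$$
We fix $\varepsilon>0$. Constants hidden by $\lesssim,\gtrsim,\asymp$ depend only on $\varepsilon$, and on the parameters $\gamma,\theta,A$ of Section 2.3 where these appear.

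A *filter* is a non-negative unit vector $c=(c_0,\dots,c_{b-1})$ with $c_0>0$, extended by zeros. Its strategy matrix is the $n\times n$ matrix $C_{it}=c_{i-t}$. BandMF adds the noise $C^{-1}z$ to the clipped gradient sums, where $z\sim\mathcal N(0,\sigma^2I)$. DP-SGD is the case $C=I$.

A *sampler* is a distribution of the participation vector $x\in\{0,1\}^n$, used independently for each example. We identify $x$ with its support $t_1<t_2<\cdots$. A sampler is *admissible* if $t_{i+1}-t_i\ge b$ always and $\Pr[x_t=1]=1/T$ for every $t$.

By $b$-min-sep subsampling we mean the warm-start version of [DG26], which is admissible. Its gaps are i.i.d. copies of $b+J$, where $J\ge0$ is geometric with mean $s$ and variance
$$v=s(1+s).$$

### 2.2 Privacy Accounting

Let $P$ and $Q$ be the laws of $Cx+z$ and $z$, and let $H(P,Q)=\sup_E\,[P(E)-e^\varepsilon Q(E)]$. By Lemma 4.5 of [CGST23], restated as Lemma 1 of [MG26], BandMF with adaptive vector-valued gradients is $(\varepsilon,\delta)$-DP under zero-out adjacency if and only if $H(P,Q)\le\delta$ and $H(Q,P)\le\delta$.

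The *noise* of a sampler is the infimum of such $\sigma$. We write $\sigma_{\rm bMS}$ for the noise of $b$-min-sep subsampling, and $\sigma_{\rm opt}$ for the infimum over all admissible samplers for the given $C$.

Lower bounds on $\sigma_{\rm opt}$ also cover min-sep schemes that treat examples differently, such as cyclic Poisson subsampling. If the expected batch size is constant, the average of the examples' laws is admissible. By convexity of $H$, it satisfies any guarantee that all the examples satisfy.

### 2.3 The Autocorrelation Profile

For integers $d$ and real $w\ge1$, define
$$\rho(d)=\sum_i c_ic_{i+d},\qquad M(w)=\sum_{0\le d<w}\rho(d),\qquad r(w)=\frac{M(w)}{\min\{w,b\}},\qquad \kappa=\frac{\|c\|_1^2}{b}.$$
Columns $t$ and $t+d$ of $C$ have inner product at most $\rho(d)$, with equality when $d\ge0$ and $t\le n-b$. Roughly, $r(w)$ is the signal energy that remains when a participation is blurred over $w$ iterations. It is constant for $w\ge b$.

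**Lemma 2.1.** *Let $1\le w\le w'$.*

1. *The sum of $\rho$ over any $\lceil w\rceil$ consecutive integers is at most $4M(w)$.*
2. *$r(w')\le 8r(w)$ and $r(w)\le (w'/w)\,r(w')$.*
3. *$r(b)\le\kappa\le2r(b)$.*

*Proof.* Put $u=\lceil w\rceil$ and $\Lambda(d)=\max\{u-|d|,0\}$. The convolution $\rho*\Lambda$ is the autocorrelation of $c*\mathbf 1_{[0,u)}$. By Cauchy–Schwarz it is largest at $0$, where it is at most $2uM(w)$. Any $u$ consecutive integers lie where some translate of $\Lambda$ is at least $u/2$. This proves (1).

For (2) we may assume $w'\le b$. By (1), $M(w)\le M(w')\le4\lceil w'/w\rceil M(w)$, which gives both inequalities. Part (3) follows from $\|c\|_1^2=2M(b)-1$ and $M(b)\ge1$. ∎

A family of filters is *regular* if there are constants $A$ and $0<\theta<1$ such that $r(w)\le A(w'/w)^\theta r(w')$ whenever $1\le w\le w'$.

Our main examples are the banded fractional roots of [KRA+26]. Here $c$ is proportional to the first $b$ coefficients of $(1-z)^{-\gamma}$, which are of order $(i+1)^{\gamma-1}$. The case $\gamma=1/2$ is the banded square root [KL24].

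For $0<\gamma<1/2$, direct summation gives $\rho(d)\lesssim(d+1)^{2\gamma-1}$ for $0\le d<b$. For $\gamma=1/2$ it gives $\rho(d)\lesssim\ln(eb/(d+1))/\ln b$. Both bounds are tight for $d\le(b-1)/2$. Hence, for $w\le b$,
$$r(w)\asymp w^{2\gamma-1}\quad(0<\gamma<\tfrac12),\qquad\quad r(w)\asymp\frac{\ln(eb/w)}{\ln b}\quad(\gamma=\tfrac12).\tag{1}$$
All these families are regular. For $C=I$ we have $r(w)=1/\min\{w,b\}$.

## 3 Past Work and Our Contributions

**Samplers for BandMF:** Cyclic Poisson subsampling [CGM+23] confines an example to one residue class modulo $b$. Balls-in-bins [CGH+24] repeats one random position in every epoch. The sampler of [DG26] lets the position drift, and equals balls-in-bins at $s=0$. More recently, McKenna and Ganesh [MG26] obtained empirical improvements by fixing the number of participations. Their *Min Sep RA* is uniform over all $b$-separated patterns of a given size. They ask which sampler minimizes the noise of BandMF.

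**Optimal samplers without separation:** Dong and Özgür [DÖ26] study this question for DP-SGD in the limits of very low and very high noise. They impose no min-sep constraint.

**Detecting a hidden path:** The closest mathematical precedent is Arias-Castro, Candès, Helgason and Zeitouni [ACHZ08]. They show that a random-walk path in planar Gaussian noise is polynomially easier to detect than a path drawn from the unpredictable priors of [BPP98]. Our separation for $C=I$ is an instance of this phenomenon. Our setting adds one-sided increments with a prescribed mean, arbitrary filters, small $\delta$, and the need for a computable likelihood ratio.

Bounding a likelihood ratio through the overlap of independent copies is classical [IS03]. Related Gram-matrix calculations appear in the accountant of [SK26].

**Our contributions:** All results are under the assumptions of Section 2.

- In Section 4 we define heavy-tailed min-sep subsampling, with noise $\sigma_{\rm HT}$, and extend the accountant of [DG26] to it.
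- In Sections 5 and 6 we prove that for every filter, up to factors polylogarithmic in $n$,
$$\sigma_{\rm opt}^2\approx\sigma_{\rm HT}^2\approx\ell\,\big(1+k\,r(1+sk)\big),\qquad \sigma_{\rm bMS}^2\approx\ell\,\big(1+k\,r(1+\sqrt{kv})\big).$$
Up to such factors, the largest possible reduction in variance over $b$-min-sep subsampling is $\sqrt k$. Min Sep RA loses the same factor in our example.
- In Section 7 we determine, for a class of filters including the banded square root, how much slack is needed to reach $1+o(1)$ times the full-batch noise over many epochs.

## 4 Heavy-Tailed Min-Sep Subsampling

Let $h=\lfloor\log_2k\rfloor$. We divide the slack among $h$ levels, in shares $a_j=1/(j(j+1))$ for $j<h$ and $a_h=1/h$. The shares sum to $1$. Set
$$w_j=sk\,2^{-j},\qquad \pi_j=a_j2^j/k\qquad(1\le j\le h).$$
Since $2^j\le k$, we have $\sum_{j\le h}\pi_j\le1$. The remaining probability $\pi_{h+1}$ goes to a level with $w_{h+1}=0$. Then $\sum_j\pi_jw_j=s$.

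> **Algorithm 1: Heavy-tailed min-sep subsampling** (independently for each example)
>
> 1. With probability $\pi_j(1+w_j)/T$, start available at level $j\in[h+1]$. With probability $1/T$ for each $d\in[b-1]$, start by resting for $d$ iterations.
> 2. In each iteration, an example available at level $j$ joins the batch with probability $p_j=1/(1+w_j)$.
> 3. After joining a batch, it rests for $b-1$ iterations.
> 4. When a rest ends, it becomes available at a fresh level drawn from $\pi$.

The initial probabilities sum to $(1+s+b-1)/T=1$. They are stationary: mass $\pi_j/T$ enters and leaves available level $j$ in each step, and mass $1/T$ passes through each resting state. So the sampler is admissible.

Its gaps are i.i.d. copies of $b+J$, where $J$ is geometric with mean $w_j$ with probability $\pi_j$. Using a single level of mean $s$ would give $b$-min-sep subsampling.

### 4.1 Monte Carlo Accounting

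Let $C_t$ be column $t$ of $C$, and let $e_t=\exp\big((2\langle C_t,y\rangle-\|C_t\|^2)/2\sigma^2\big)$. Separated columns have disjoint supports, so $P(y)/Q(y)=\mathbb E_x\prod_{t\in x}e_t$.

Let $f_i^j$ be the expected product over $t\ge i$, given availability at level $j$ in iteration $i$. Put $\bar f_i=\sum_j\pi_jf_i^j$. Conditioning on one step, as in [DG26], gives
$$f_i^j=(1-p_j)f_{i+1}^j+p_je_i\bar f_{i+b},\qquad \frac{P(y)}{Q(y)}=\frac1T\Big(\sum_j\pi_j(1+w_j)f_1^j+\sum_{d=1}^{b-1}\bar f_{1+d}\Big),$$
with $f_i^j=1$ for $i>n$. Given the $e_t$, this takes $O(n\log k)$ time, so Monte Carlo accounting applies. The bounds below are analytic and do not use it.

## 5 Privacy Analysis

**Theorem 5.1.** *For every filter,*
$$\sigma_{\rm HT}^2\lesssim\ell\,\big(\ln k+k\,r(1+sk)\ln^3k\big),\qquad \sigma_{\rm bMS}^2\lesssim\ell\,\big(1+k\,r(1+\sqrt{kv})\big).$$
*For regular filters, the factor $\ln^3k$ can be removed.*

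We first reduce privacy to the overlap $R=\langle Cx,Cx'\rangle$ of two independent draws from the sampler.

**Lemma 5.2.** *If $a>0$ and $\mathbb Ee^{aR}\le e^{\varepsilon/2}$, then $\sigma^2=(2+4\ell/\varepsilon)/a$ gives $(\varepsilon,\delta)$-DP.*

*Proof.* Divide the output by $\sigma$, so that $y\sim\mathcal N(0,I)$ under $Q$. Define
$$L_a(y)=\mathbb E_x\exp\big(\sqrt a\langle Cx,y\rangle-a\|Cx\|^2/2\big).$$
The likelihood ratio is $L=L_{1/\sigma^2}$. Gaussian integration gives $\mathbb EL_a=1$ and $\mathbb EL_a^2=\mathbb Ee^{aR}\le e^{\varepsilon/2}$. Hölder's inequality gives $1\le(\mathbb EL_a^{1/2})^{2/3}(\mathbb EL_a^2)^{1/3}$, so $\|L_a\|_{1/2}\ge e^{-\varepsilon/2}$.

Let $U_tf(y)=\mathbb Ef(ty+\sqrt{1-t^2}\,y')$ with $y'$ standard Gaussian. Then $U_tL_a=L_{t^2a}$. We use two forms of Gaussian hypercontractivity, for positive $f$:

- $\|U_tf\|_q\le\|f\|_p$ if $1<p<q$ and $t^2\le(p-1)/(q-1)$ [Nel73].
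- $\|U_tf\|_q\ge\|f\|_p$ if $q<p<1$ and $t^2\le(1-p)/(1-q)$ [Bor82].

Take $\lambda=2\ell/\varepsilon$, $t^2=1/(2+2\lambda)$ and $\alpha=3+2\lambda$. Then $L=U_tL_a$, so $\mathbb EL^\alpha\le e^{\alpha\varepsilon/4}$ and $\mathbb EL^{-\lambda}\le e^{\lambda\varepsilon/2}$. Therefore
$$H(P,Q)\le\mathbb E\big[L\,\mathbf 1\{L>e^\varepsilon\}\big]\le e^{\alpha\varepsilon/4-(\alpha-1)\varepsilon}\le\delta,$$
$$H(Q,P)\le Q(L<e^{-\varepsilon})\le e^{-\lambda\varepsilon/2}=\delta.\qquad∎$$

Now consider a sampler whose gaps are i.i.d. and independent of $t_1$, continued past iteration $n$. Let $S_i$ be a sum of $i$ gaps. For a $b$-separated set $X\subseteq\mathbb Z$, put $V(t)=\sum_{t'\in X}\rho(t-t')$. At most two terms are nonzero, so $V\le2$. Define
$$\Gamma(m)=\sup_{X,t}\ \sum_{i=0}^{m-1}\mathbb EV(t+S_i),\qquad K=\lceil n/b\rceil\le3k.$$

The next lemma is Khas'minskii's argument [Kha59].

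**Lemma 5.3.** *If $q,m$ are positive integers with $qm\ge K$, and $0<a<1/\Gamma(m)$, then $\mathbb Ee^{aR}\le(1-a\Gamma(m))^{-q}$.*

*Proof.* Fix $X=x'$. Then $R\le\sum_{i\le qm}V(t_i)$. Split this sum into $q$ blocks of $m$ terms. Let $W$ be one block's sum, and condition on the process up to that block's first participation. We have
$$W^d\le d!\sum_{i_1\le\dots\le i_d}V(t_{i_1})\cdots V(t_{i_d}).$$
Given the process up to $t_{i_{d-1}}$, the sum over $i_d$ has mean at most $\Gamma(m)$. By induction $\mathbb EW^d\le d!\,\Gamma(m)^d$, so $\mathbb Ee^{aW}\le(1-a\Gamma(m))^{-1}$. Apply this to the blocks from last to first. ∎

Taking $q=1$ and $a=(1-e^{-\varepsilon/2})/\Gamma(K)$, the two lemmas show that the sampler's noise satisfies
$$\sigma^2\lesssim\ell\,\Gamma(K).\tag{2}$$

**Lemma 5.4.** *Suppose an integer random variable $Y$ has a unimodal mass function bounded by $1/w$, where $w\ge1$. Then for all $X$ and $t$,*
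$$\mathbb EV(t+Y)\le\min\{24\,r(w),\ \kappa(1+b/w)\}.$$

*Proof.* For an integer interval $I$,
$$\sum_{t\in I}V(t)=\sum_d\rho(d)\,|X\cap(I-d)|\le\kappa\,(|I|+b).$$
The superlevel sets of the mass function are intervals. Their lengths integrate to $1$ over the levels in $(0,1/w)$. Integrating the display over these levels gives the bound $\kappa(1+b/w)$. For $w\ge b$ this is at most $4r(w)$.

For $w<b$, an interval of $\lceil w\rceil$ integers is within distance $b-1$ of at most three points of $X$. Lemma 2.1(1) then gives $\sum_{t\in I}V(t)\le12M(w)(|I|/w+1)$ for every interval $I$. Integrating over levels gives $24M(w)/w$. ∎

*Proof of Theorem 5.1.* **Algorithm 1.** Put
$$G_j=\min\{24\,r(1+w_j),\ \kappa(1+b/(1+w_j))\}.$$
Let $j_i$ be the smallest level among the first $i$ gaps, with $j_0=h+1$. Condition on all the levels. If $j_i=j\le h$, then $S_i$ is a geometric variable of mean $w_j$ plus an independent integer. Lemma 5.4 bounds the conditional mean of $V(t+S_i)$ by $G_j$. If $j_i=h+1$, we use $V\le2$.

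For $j\ge2$, the event $j_i=j$ requires that level $j-1$ has not yet appeared. So the expected number of $i\ge0$ with $j_i=j$ is at most $1/\pi_{j-1}$. This is at most $2kj^22^{-j}$ for $j\le h$, and at most $2h$ for $j=h+1$. Hence, for every $j^*\in[h]$,
$$\Gamma(m)\le m\max_{j\le j^*}G_j+2k\sum_{j^*<j\le h}j^22^{-j}G_j+4h.\tag{3}$$

With $j^*=1$ this gives
$$\Gamma(K)\lesssim h+k\sum_{j=1}^hj^22^{-j}\,r(1+sk2^{-j}).$$
By Lemma 2.1(2), $r(1+sk2^{-j})\le2^jr(1+sk)$, so the sum is at most $h^3r(1+sk)$. For regular filters the factor $2^j$ becomes $A2^{\theta j}$, and the sum is $\lesssim r(1+sk)$. Now apply (2).

**$b$-min-sep subsampling.** Here $S_i-ib$ is negative binomial. It is therefore log-concave, and it has variance $iv$. A log-concave mass function on $\mathbb Z$ is bounded by $2/\sqrt{1+4\,\mathrm{Var}}$ [BMM22]. So Lemma 5.4 applies with $w=\max\{1,\sqrt{iv}\}$. By Lemma 2.1(2), for $i\ge1$,
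$$\mathbb EV(t+S_i)\lesssim\big(1+\sqrt{k/i}\,\big)\,r(1+\sqrt{kv}).$$
Summing over $i<K$ gives $\Gamma(K)\lesssim1+k\,r(1+\sqrt{kv})$, and (2) finishes the proof. ∎

## 6 Lower Bounds

**Theorem 6.1.** *Define*
$$B(w)=\ell\left(\frac1{\ln^2b}+\frac{k\,r(w)}{\ln^2(eb/\min\{w,b\})}\right).$$
*For every filter, $\sigma_{\rm opt}^2\gtrsim B(1+sk)$ and $\sigma_{\rm bMS}^2\gtrsim B(1+\sqrt{kv})$.*

The adversary will try a small family of linear tests, one for each possible offset of a nearly periodic pattern.

**Lemma 6.2.** *Let $\mathcal F$ be a set of $N$ unit vectors. If $\max_{u\in\mathcal F}\langle u,Cx\rangle\ge D>0$ with probability at least $1/8$, then $(\varepsilon,\delta)$-DP requires $\sigma^2\gtrsim\ell D^2/\ln^2(eN)$.*

*Proof.* Let $\bar\Phi$ be the standard Gaussian upper tail. Define $\xi$ and $\xi_0$ by $\bar\Phi(\xi)=\delta e^{-\varepsilon}/N$ and $\bar\Phi(\xi_0)=16\delta$.

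The event $E=\{\max_u\langle u,y\rangle>\sigma\xi\}$ has $Q(E)\le\delta e^{-\varepsilon}$ and $P(E)\ge\bar\Phi(\xi-D/\sigma)/8$. Privacy forces $P(E)\le2\delta$, so $D/\sigma\le\xi-\xi_0$.

The derivative of $-\ln\bar\Phi$ at a point $\zeta$ is at least $\zeta$. Hence $\xi_0(\xi-\xi_0)\le\varepsilon+\ln(16N)$. Finally, $\xi_0\gtrsim\sqrt\ell$ because $\delta\le1/100$. ∎

**Lemma 6.3.** *Let $1\le w\le b$. Let $g_1<\dots<g_m$ be $b$-separated integers with $m\le3k$. Suppose that with probability at least $1/8$ there is an offset $o\in[-10b,10b]$ such that at least $k/16$ of the intervals $[o+g_i,\,o+g_i+10w]$ contain a participation $t\le n-b$. Then $(\varepsilon,\delta)$-DP requires*
$$\sigma^2\gtrsim\frac{\ell\,k\,r(w)}{\ln^2(eb/w)}.$$

*Proof.* Put $u=\lceil w\rceil$. For each multiple $o'$ of $u$ in $[-11b,10b]$, define
$$I_i=[o'+g_i,\ o'+g_i+12u)\cap[n],\qquad \psi_{o'}=\sum_i\mathbf 1_{I_i}.$$
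There are $O(b/w)$ such vectors.

Each $I_i$ is within distance $b-1$ of at most $25$ of the intervals. By Lemma 2.1(1), $\sum_{t'\in I_{i'}}\rho(t-t')\le48M(w)$ for all $t$ and $i'$. So $\|C\psi_{o'}\|^2\lesssim kwM(w)$.

On the given event, round $o$ down to a multiple $o'$ of $u$. For at least $k/16$ indices $i$, the interval $I_i$ then contains $t,\dots,t+u-1$ for some participation $t\le n-b$. All column inner products are non-negative, so $\langle C\psi_{o'},Cx\rangle\ge kM(w)/16$.

Apply Lemma 6.2 to the normalized nonzero vectors $C\psi_{o'}$, with $D^2\gtrsim kM(w)/w$. ∎

The next lemma is where the slack enters.

**Lemma 6.4.** *Let $m$ be an integer with $1\le m\le k-3$.*

1. *Suppose $(m+2)s<b/2$. For any admissible sampler, with probability at least $1/2$ there are at least $m$ participations, $t_1\le2b$, $t_m\le(m+2)b$, and*
$$0\le t_i-t_1-(i-1)b\le2(m+2)s\quad\text{for all }i\le m.$$
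2. *For $b$-min-sep subsampling, with probability at least $1/4$ we have $t_1\le b$ and*
$$|t_i-t_1-(i-1)T|\le\sqrt{2mv}\quad\text{for all }i\le m.$$

*Proof.* (1) Call $t\in[b,(m+2)b]$ *idle* if $(t-b,t]$ contains no participation. This window contains at most one participation, so $t$ is idle with probability exactly $1-b/T=s/T$. By Markov's inequality, with probability at least $1/2$ there are at most $2(m+2)s<b$ idle times.

On this event more than $mb$ times are not idle, which requires more than $m$ participations by time $(m+2)b$. The times in $[b,t_1)$ are idle, and so are the times in $[t_i+b,t_{i+1})$ for $i<m$. The claimed bounds follow.

(2) We have $\Pr[t_1\le b]=b/T\ge1/2$. The gaps are independent of $t_1$, with mean $T$ and variance $v$. Kolmogorov's maximal inequality gives the displayed bound with probability at least $1/2$. ∎

*Proof of Theorem 6.1.* An admissible sampler participates in $[b]$ with probability at least $1/2$. Lemma 6.2, applied to the first $b$ columns with $D=1$, gives $\sigma^2\gtrsim\ell/\ln^2b$. It remains to obtain the second term of $B(w)$.

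**Case $w\ge b$, for any admissible sampler.** The number of participations in $[n-b]$ has mean at least $k-1$ and never exceeds $3k$. So it is at least $k/2$ with probability at least $1/8$. Apply Lemma 6.3 with width $b$, $m=K$, $g_i=(i-1)b$ and $o=1$.

**Case $w=1+sk<b$, for any admissible sampler.** Take $m=\lfloor k/4\rfloor$, so that $2(m+2)s\le sk<b$. Lemma 6.4(1) verifies the hypothesis of Lemma 6.3 with $g_i=(i-1)b$ and $o=t_1$.

**Case $w=1+\sqrt{kv}<b$, for $b$-min-sep subsampling.** Take the same $m$. On the event in Lemma 6.4(2), we have $t_m\le2b+n/4\le n-b$. Lemma 6.3 applies with $g_i=\lfloor(i-1)T\rfloor$ and $o=t_1-w$. ∎

### 6.1 Comparison to $b$-Min-Sep Subsampling

**Corollary 6.5.** *For every filter,*
$$\sigma_{\rm HT}^2\lesssim(\ln^3k)(\ln^2b)\,\sigma_{\rm opt}^2,\qquad \sigma_{\rm bMS}^2\lesssim\sqrt k\,(\ln^2b)\,\sigma_{\rm opt}^2.$$

*Proof.* Combine Theorems 5.1 and 6.1. For the second bound, note that $1+sk\le\sqrt k\,(1+\sqrt{kv})$. Lemma 2.1(2) then gives $r(1+\sqrt{kv})\lesssim\sqrt k\,r(1+sk)$. ∎

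The exponent $1/2$ cannot be lowered.

**Corollary 6.6.** *Let $k$ be an integer, $T=k$, $b=k-1$ and $n=k^2$. Let $\sigma'$ be the noise of either $b$-min-sep subsampling or Min Sep RA with $k$ participations (Algorithm 2 of [MG26]).*

1. *For $C=I$, we have $\sigma_{\rm HT}^2\lesssim\ell\ln^3k$ and $\sigma'^2\gtrsim\ell\sqrt k/\ln^2k$.*
2. *For the $b$-banded fractional root with $0<\gamma<1/2$, we have $\sigma_{\rm HT}^2\asymp\sigma_{\rm opt}^2\asymp\ell k^{2\gamma}$ and $\sigma'^2\gtrsim\ell k^{1/2+\gamma}/\ln^2k$.*
3. *With any filter having at most $\sqrt k$ bands, both earlier samplers have prefix-sum MSE $\gtrsim n\ell\sqrt k/\ln^2k$. Algorithm 1 with $C=I$ has MSE $\lesssim n\ell\ln^3k$.*

*Proof.* We claim that for every filter,
$$\sigma'^2\gtrsim\ell\,k\,r(\sqrt k)/\ln^2k.\tag{4}$$
For $b$-min-sep subsampling this follows from Theorem 6.1, since $v=2$.

For Min Sep RA, $t_i-(i-1)(b-1)$ is the $i$th order statistic of a uniform $k$-subset of $[N]$, where $N=3k-2$. Its mean is $i(N+1)/(k+1)$, and its variance is
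$$\frac{i(k-i+1)(N+1)(N-k)}{(k+1)^2(k+2)}\le\frac{3k}2.$$
By the Chebyshev and Markov inequalities, with probability at least $3/4$, at least half the $t_i$ lie within $4\sqrt k$ of their means. Also $t_i\le n-b$ for $i<k$. Lemma 6.3, which does not require admissibility, gives (4) with $w=\sqrt k$, $g_i=\lfloor\mathbb Et_i\rfloor$ and $o=-4w$.

Parts (1) and (2) now follow from (4), Theorems 5.1 and 6.1, and the profiles in Section 2.3.

For part (3), the MSE is $\sigma^2\|\mathbf AC^{-1}\|_F^2/n$, where $\mathbf A$ is the prefix-sum matrix. It equals $(n+1)\sigma^2/2$ for $C=I$. In general it is at least $n\sigma^2/(2\|c\|_1^2)$, because $\|C\|_{\rm op}\le\|c\|_1$. With at most $\sqrt k$ bands, $r(\sqrt k)\ge\|c\|_1^2/(2\sqrt k)$, and (4) applies. ∎

## 7 When Full-Batch Noise Is Attainable

For the banded square root, $r$ varies by only a logarithmic factor, so the preceding bounds do not separate the samplers. We now compare leading constants.

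Let $\sigma_{\rm full}$ be the noise needed when $x$ is replaced by its mean $\mathbf 1/T$. This corresponds to full-batch training with rescaled gradients. In [DG26] this benchmark is approached as $\sigma\to\infty$ with $n$ fixed. Here we hold $(\varepsilon,\delta)$ fixed and let the number of epochs grow. Write $\hat c(\omega)=\sum_jc_je^{\mathrm ij\omega}$.

**Theorem 7.1.** *Fix $\varepsilon$ and $\delta$. Consider a sequence of instances with $k\to\infty$ and $s/b\to0$.*

1. *We always have $\sigma_{\rm opt}\ge(1-o(1))\,\sigma_{\rm full}$.*
2. *Suppose $\kappa k/\ln k\to\infty$. If the filters are regular and $sk/b\to\infty$, then $\sigma_{\rm HT}/\sigma_{\rm full}\to1$. The same holds for arbitrary filters if $sk/(b\ln^3k)\to\infty$.*
3. *Suppose $|\hat c(2\pi/b)|/\|c\|_1$ is bounded away from zero. If $sk/b$ is bounded, then $\liminf\sigma_{\rm opt}/\sigma_{\rm full}>1$. If $kv/b^2$ is bounded, then $\liminf\sigma_{\rm bMS}/\sigma_{\rm full}>1$.*

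*Proof.* The quantity $H(\mathcal N(\mu,1),\mathcal N(0,1))$ is continuous and strictly increasing in $\mu>0$. Let $\mu_0$ be the point where it equals $\delta$. Then $\sigma_{\rm full}=\Delta/\mu_0$, where
$$\Delta=\|C\mathbf 1\|/T=(1+o(1))\sqrt{\kappa k}.$$

**Part (1).** Let $u_0=\mathbf 1/\sqrt n$. For any admissible sampler, $\langle u_0,Cx\rangle$ is at most $K\|c\|_1/\sqrt n=(1+o(1))\Delta$. Its mean is at least $(n-b)\|c\|_1/(T\sqrt n)=(1-o(1))\Delta$. Hence
$$\langle u_0,Cx\rangle/\Delta\to1\quad\text{in probability}.\tag{5}$$
Take $\sigma=\Delta/\mu$ for a fixed $\mu>\mu_0$. The laws of $\langle u_0,y\rangle/\sigma$ under $P$ and $Q$ converge in total variation to $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$. So privacy eventually fails.

**Part (2).** Choose $j^*=\lfloor\frac12\log_2(sk/b)\rfloor$ in (3). Then $j^*\to\infty$ and $b/w_{j^*}\to0$, so $\max_{j\le j^*}G_j\le(1+o(1))\kappa$.

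For regular filters, $G_j\le24A2^{\theta j}r(1+sk)\le24A2^{\theta j}\kappa$. For arbitrary filters, $G_j\le\kappa(1+2^jb/(sk))$. Under either hypothesis, $\sum_{j^*<j\le h}j^22^{-j}G_j=o(\kappa)$. Since also $h=o(\kappa k)$, for every fixed $q$ we get
$$\Gamma(\lceil K/q\rceil)\le(1+o(1))\,\kappa k/q.$$

Take $\sigma=\Delta/\mu$ for a fixed $\mu<\mu_0$. For $q>\mu^2$, Lemma 5.3 gives $\limsup\mathbb Ee^{R/\sigma^2}\le(1-\mu^2/q)^{-q}$. Letting $q\to\infty$ shows that the limsup is at most $e^{\mu^2}$.

Let $L$ and $L_0$ be the likelihood ratios of $P$ and of $P_0=\mathcal N(C\mathbf 1/T,\sigma^2I)$ with respect to $Q$. Then $\mathbb E_QL_0^2=e^{\mu^2}$. By Jensen's inequality,
$$\mathbb E_Q[LL_0]=\mathbb E_x\exp\big(\langle Cx,C\mathbf 1/T\rangle/\sigma^2\big)\ge e^{\mu^2}.$$
Thus $\mathbb E_Q(L-L_0)^2\le\mathbb Ee^{R/\sigma^2}-e^{\mu^2}\le o(1)$, and $P$ approaches $P_0$ in total variation. Since $\mu<\mu_0$, both $H(P,Q)$ and $H(Q,P)$ are eventually below $\delta$. Together with part (1), this proves the claim.

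**Part (3).** We show that a periodic component of the signal survives in addition to (5). Let $\tau=b$ for the statement about arbitrary admissible samplers, and $\tau=T$ for the statement about $b$-min-sep subsampling.

Let $m=\lfloor\eta k\rfloor$ for a sufficiently small constant $\eta>0$. By Lemma 6.4, eventually, with probability at least $1/4$,
$$t_1\le2b\quad\text{and}\quad|t_i-t_1-(i-1)\tau|\le b/10\ \text{ for all }i\le m.\tag{6}$$
Put $\omega=2\pi/\tau$. Since $|\hat c(\omega)-\hat c(2\pi/b)|\le2\pi(s/T)\|c\|_1$, the ratio $|\hat c(\omega)|/\|c\|_1$ stays away from zero.

Let $u_1$ and $u_2$ have entries $\sqrt{2/(mb)}\cos\omega t$ and $\sqrt{2/(mb)}\sin\omega t$ for $t\le mb$, and zero afterwards. The sums of $e^{\mathrm i\omega t}$ and $e^{2\mathrm i\omega t}$ over $t\le mb$ are $O(b)$. So the Gram matrix of $u_0,u_1,u_2$ tends to the identity.

Let $Z=(\langle u_1,Cx\rangle,\langle u_2,Cx\rangle)$. There are at most $m$ participations by time $mb$, so always $\|Z\|\le\sqrt{2\kappa m}$.

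On (6), at least $m/4$ participations occur by time $(m-1)b$. All participations up to that time have phase $\omega t_i$ within $\pi/5$ of $\omega t_1$ modulo $2\pi$. At most one further participation occurs by time $mb$. Hence, on (6),
$$\|Z\|\ge\sqrt{\frac2{mb}}\Big(\frac m5\,|\hat c(\omega)|-\|c\|_1\Big),$$
which is at least a positive constant times $\Delta$.

Suppose the conclusion fails. Adding noise preserves privacy, so along a subsequence privacy holds with $\sigma/\sigma_{\rm full}\to1$. Pass to a further subsequence on which the bounded vector $Z/\sigma$ converges in law to some $Z_\infty$. Then $\Pr[Z_\infty\ne0]\ge1/4$.

By (5), the laws of $(\langle u_j,y\rangle/\sigma)_{j=0,1,2}$ under $P$ and $Q$ converge in total variation to those of $(\mu_0,Z_\infty)+\mathcal N(0,I_3)$ and $\mathcal N(0,I_3)$. This limiting pair must have $H\le\delta$.

Its likelihood ratio is a product $L'L''$ of factors that are independent under the null. The factor $L'$ is the likelihood ratio of a Gaussian shift by $\mu_0$. The factor $L''$ has mean one, and is non-constant because Gaussian convolution is injective.

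Since $L'$ has a positive density on $(0,\infty)$, the map $\lambda\mapsto\mathbb E(\lambda L'-e^\varepsilon)_+$ is strictly convex for $\lambda>0$. Jensen's inequality gives
$$\mathbb E(L'L''-e^\varepsilon)_+>\mathbb E(L'-e^\varepsilon)_+=\delta,$$
a contradiction. ∎

**Corollary 7.2.** *Fix $\varepsilon$, $\delta$ and $0<\gamma\le1/2$, and use the $b$-banded fractional root. Suppose $b\to\infty$, $s/b\to0$ and $\kappa k/\ln k\to\infty$. Then*
$$\frac{\sigma_{\rm opt}}{\sigma_{\rm full}}\to1\iff\frac{\sigma_{\rm HT}}{\sigma_{\rm full}}\to1\iff\frac{sk}b\to\infty.$$
*In contrast, $\sigma_{\rm bMS}/\sigma_{\rm full}\to1$ requires $ks(1+s)/b^2\to\infty$.*

*Proof.* Since $\kappa\le1$, we have $k\to\infty$. The filters are regular by (1). Also
$$\hat c(2\pi/b)/\|c\|_1\to\gamma\int_0^1u^{\gamma-1}e^{2\pi\mathrm iu}\,du.$$
The imaginary part of the limit is positive because $u^{\gamma-1}$ is strictly decreasing. Apply Theorem 7.1, passing to a subsequence in part (3). ∎

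For the banded square root, $\kappa\asymp1/\ln b$, so the condition on the number of epochs is $k/\ln k\gg\ln b$.

**Discussion:** The polynomial gains occur when $b$ is close to the epoch length. Once $kv\ge b^2$, Theorems 5.1 and 6.1 place the variance of $b$-min-sep subsampling within $O(\ln^2b)$ of optimal. A user who is free to lower $b$ can therefore avoid the polynomial loss. Algorithm 1 matters most when the separation is dictated by the matrix or by client availability. We have not optimized constants or run experiments, and the exact logarithmic factors in Corollary 6.5 remain open.
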